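\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dm}{d_{match}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Number per Slice Determines the Fibered Barcode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-parameter persistence kernel of Corbet, Fugacci, Kerber, Landi and Wang applies a one-parameter feature map on every line of positive slope. We ask how much of a barcode that feature map has to remember, and show that one real number is enough. For a continuous function $h$, record on each line the sum of $h(\text{length})$ over its bars. These sums determine the fibered barcodes of finitely presented modules of bounded support if and only if $h$ is nowhere polynomial, for two parameters, or nowhere affine, for three or more. A similar dichotomy governs the kernel itself. With at least three parameters, it bounds the matching distance with a H\"older exponent independent of the size of the input and a constant polynomial in that size. With two parameters no such exponent exists, and the kernel is superpolynomially ill-conditioned on regular grids. An explicit small perturbation of the grid restores polynomial conditioning.
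\end{abstract}

\section{Introduction}

Persistent homology describes a data set filtered by one parameter through a \emph{barcode}, a multi-set of intervals. Data filtered by $d\geq2$ parameters give rise to persistence modules that admit no comparable classification~\cite{CZ}. A standard substitute is to restrict the module to \emph{slices}, the lines along which all parameters increase. The barcodes of all slices form the \emph{fibered barcode}, and fibered barcodes are compared in the \emph{matching distance} $\dm$~\cite{Cerri}.

Corbet, Fugacci, Kerber, Landi and Wang~\cite{CFKLW} used slices to bring kernel methods to this setting. They choose a feature map $\phi$ for barcodes, apply it on every slice, and assemble the results into a function $\Phi_M$ in an $L^2$-space. Their stability theorem bounds $\|\Phi_M-\Phi_N\|_{L^2}$ from above by a multiple of $\dm(M,N)$. The construction leaves the choice of $\phi$ open, which suggests a question: \emph{how much of a barcode must $\phi$ remember for $\Phi$ to remember the fibered barcode?}

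One might expect $\Phi$ to be no more faithful than $\phi$. This would be discouraging, because the main example of $\phi$ in~\cite{CFKLW} is the scale-space feature map~\cite{RHBK}, a Gaussian blur that hardly distinguishes barcodes with many equal moments. However, the slices of a module are strongly dependent on each other. We show that what $\phi$ forgets on one slice can be recovered from the way its value changes on nearby slices.

\paragraph{Our contribution}
We consider finitely presented modules supported in the unit cube, which serves as the bounding box of~\cite{CFKLW}. Formal definitions, including that of the size $n$ of a module, are in Section~\ref{sec:prelim}.

We begin with the extreme case in which $\phi$ is a single number,
\[
P_hM(\ell):=\sum_{\text{bars $I$ of $M$ along $\ell$}}h(\text{length of }I).
\]
Theorem~\ref{thm:inj} finds all continuous $h$ for which $P_hM$ determines the fibered barcode. For $d=2$ they are the functions that are polynomial on no interval, and for $d\geq3$ those that are affine on no interval. For example, total persistence of degree $k>0$ determines the fibered barcode of two-parameter modules exactly when $k$ is not an integer. With three or more parameters, it does so exactly when $k\neq1$.

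For $d\geq3$ the recovery is stable. Write $P_2$ for the sum of squared lengths, and let $\Phi$ be built on the scale-space feature map. Theorem~\ref{thm:inv} states that all modules of size at most $n$ satisfy
\[
\dm(M,N)^4\leq n^C\sup_\ell|P_2M(\ell)-P_2N(\ell)|,
\qquad
\dm(M,N)^{8d+7}\leq n^C\|\Phi_M-\Phi_N\|_{L^2}.
\]
The exponent $4$ is optimal. The critical values of the modules need not be separated or in general position.

For $d=2$ both inequalities fail, whatever the exponent. There are modules of size $n$ on a regular grid whose matching distance is at least $1/n$ and whose feature distance is $O(\exp(-n^c))$ (Theorem~\ref{thm:bad}). The cause is collinearity of grid points. After moving the rows of the $m\times m$ grid by at most $m^{-2}$, any two modules on it with different fibered barcodes have feature distance at least $m^{-C}$, regardless of their size (Theorem~\ref{thm:generic}).

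\paragraph{Related work}
The faithfulness results for sliced feature maps that we know of obtain information about a slice from that slice alone. Vipond's family of multi-parameter landscapes represents the rank invariant because landscapes represent barcodes~\cite{Vipond}. The closest quantitative result is due to Majhi, Mitra, Virk and Bagchi~\cite{MMVB}. They build a landmark feature map on a finite set of slices and bound its distances from below for pairs of modules satisfying a coherence condition, which requires one landmark on one slice to separate the pair. Our bounds for $d\geq3$ need no condition on the pair, concern the matching distance over all slices, and apply to feature maps that satisfy no such bound on a single slice. Another approach avoids slices and vectorizes signed barcodes directly~\cite{LSCBO}. Inverse problems in which a shape is recovered from barcodes are surveyed in~\cite{OS}; here the barcodes themselves are the unknowns.

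Total persistence was studied in~\cite{CEHM}, and polynomial functions of barcodes in~\cite{ACC}. We work throughout with the signed barcodes of Botnan, Oppermann and Oudot~\cite{BOO}. That the barcode of a slice changes combinatorially only on an arrangement in the space of lines is central to the work of Lesnick and Wright~\cite{LW}. Three further ideas come from elsewhere. Lemma~\ref{lem:web} adapts the observation of Mar\'in, Pereira and Pirio that a translation symmetry turns the abelian functional equations of a planar web into differential equations with constant coefficients~\cite{MPP}. Lemma~\ref{lem:trans} uses a generic projection to control all scales at once, as in the lower bound for the sliced Wasserstein distance~\cite{CCO}. Lemma~\ref{lem:twins} starts from the classical pigeonhole construction of sequences with vanishing moments (see~\cite{BEK}) and produces an analogue of the switching components of discrete tomography~\cite{HK}.

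\section{Preliminaries}\label{sec:prelim}

We fix a field, an integer $d\geq2$ and a bandwidth $\sigma>0$, and put $R:=[0,1]^d$. The letters $c,C$ denote positive constants that depend only on $d$ and $\sigma$ and may change between occurrences. Sizes $n$ are at least $2$, so that powers of $n$ absorb constants. The relations $\leq$ and $<$ on $\R^d$ are coordinatewise.

\paragraph{Modules}
A \emph{grid} is a finite set $Z=Z_1\times\dots\times Z_d\subset R$. A functor $M$ from $(\R^d,\leq)$ to finite-dimensional vector spaces \emph{lives on} $Z$ if $M_p\to M_q$ is an isomorphism whenever $(p_i,q_i]\cap Z_i=\emptyset$ for all $i$. By a \emph{module} we mean such a functor that lives on some grid and vanishes outside $[0,1)^d$. It has \emph{size at most $n$} if $\dim M_p\leq n$ for all $p$ and the grid can be chosen with $|Z_i|\leq n$ for all $i$.

Consider a multi-filtration of size $n$ in the sense of~\cite{CFKLW}, with critical points in $[0,1)^d$. Replacing its homology by zero outside $[0,1)^d$ gives a module of size at most $n+1$. This truncation loses no information, and amounts to ending every bar where its slice leaves $R$. Some such convention is needed, since the scale-space feature map ignores infinite bars.

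\paragraph{Signed barcodes}
A \emph{box} of $Z$ is a set $[u,v)=\prod_i[u_i,v_i)$ with $u<v$ in $Z$. A \emph{signed barcode} on $Z$ is a formal real linear combination $\mu=\sum\mu(u,v)\,[u,v)$ of boxes. We put $\|\mu\|_1:=\sum|\mu(u,v)|$ and
\[
\rk_\mu(p,q):=\sum_{u\leq p,\ q<v}\mu(u,v)\qquad(p\leq q).
\]
For a module $M$ living on $Z$ there is a unique $\mu_M$ such that $\rk_{\mu_M}(p,q)$ is the rank of $M_p\to M_q$. Each of its coefficients is an alternating sum of at most $4^d$ ranks~\cite{BOO}. Hence $\mu_M$ has integer coefficients, and $\|\mu_M\|_1\leq n^C$ if $M$ has size at most $n$. Conversely, every $\mu$ with integer coefficients equals $\mu_M-\mu_N$, where $M$ and $N$ are the direct sums of the indicator modules of its positive and of its negative boxes.

\paragraph{Slices}
A \emph{clock} is a tuple $\tau=(\tau_1,\dots,\tau_d)$ of increasing affine functions on $\R$. It describes the parameterized slice whose $i$-th coordinate equals $x$ at time $\tau_i(x)$. The clock has \emph{unit speed} if $\tau_i(x)=x/a_i+c_i$ for a unit vector $a>0$. The \emph{weight} of the slice $\ell$ is then $\hat\ell:=\min_ia_i$. Lengths of bars and bottleneck distances $d_B$ always refer to unit speed, and
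\[
\dm(M,N):=\sup_\ell\ \hat\ell\cdot d_B(M_\ell,N_\ell),
\]
where $M_\ell$ is the restriction of $M$ to $\ell$. For our modules $\dm\leq1$. To a pair $p<q$ we associate
\begin{equation}\label{eq:theta}
w_i:=q_i-p_i,\qquad \Lambda:=\|q-p\|_2,\qquad \theta_i(x):=(x-p_i)/w_i .
\end{equation}
The clock $\theta$ passes through $p$ at time $0$ and through $q$ at time $1$.

A slice lies in the box $[u,v)$ during the possibly empty time interval $[b(u),e(v))$, where $b(u):=\max_i\tau_i(u_i)$ and $e(v):=\min_i\tau_i(v_i)$. For a function $g$ of two variables, let
\[
S_g\mu(\tau):=\sum_{b(u)<e(v)}\mu(u,v)\,g\bigl(b(u),e(v)\bigr).
\]
A one-parameter barcode depends linearly on its ranks. Therefore $S_g\mu_M(\tau)$ is the sum of $g(b,e)$ over the bars $[b,e)$ of $M_\ell$.

We call a box \emph{maximal} for $\mu$ if it is maximal under inclusion among the boxes with non-zero coefficient. For such a box, $\rk_\mu(u,q)=\mu(u,v)$ when $q$ is slightly below $v$. It follows that $M$ and $N$ have the same fibered barcode if and only if $\mu_M=\mu_N$.

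\paragraph{The kernel}
Let $G(r):=(4\pi\sigma)^{-1/2}\exp(-r^2/4\sigma)$. For $p<q$, take a unit speed clock on the slice $\ell$ through $p$ and $q$, reaching these points at times $\lambda_p$ and $\lambda_q$. Let $\Psi_\mu(p,q)$ be the value of $S_g\mu$ for
\begin{equation}\label{eq:gauss}
g(b,e)=G(b-\lambda_p)G(e-\lambda_q)-G(e-\lambda_p)G(b-\lambda_q).
\end{equation}
Set $\Phi_\mu(p,q):=\hat\ell\cdot\Psi_\mu(p,q)$ if $p,q\in R$, and $\Phi_\mu(p,q):=0$ otherwise. Then $\Phi_M:=\Phi_{\mu_M}$ is the feature map of~\cite{CFKLW} built on the scale-space feature map, written for $d$ parameters. The kernel is the inner product in $L^2(\{(p,q):p<q\})$.

\section{A scalar feature map and its mixed derivative}\label{sec:mixed}

For a continuous function $h:(0,\infty)\to\R$, let $P_h\mu(\ell)$ be the value of $S_g\mu$ for $g(b,e)=h(e-b)$ and a unit speed clock on $\ell$. Thus $P_hM=P_h\mu_M$. For $h(r)=r$, this is the X-ray transform of the function $p\mapsto\dim M_p$, which knows nothing about the maps of $M$. The pairing of births with deaths shows up in a mixed second derivative, which we now describe.

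\paragraph{Mixed bars}
Fix a grid $Z$. A clock $\tau$ is \emph{regular} if $\tau_i(x)\neq\tau_j(y)$ for all $i\neq j$, $x\in Z_i$ and $y\in Z_j$. For a regular clock, let $\iota^{12}_{u,v}$ and $\iota^{21}_{u,v}$ be the indicators of the events
\[
b(u)=\tau_1(u_1)<\tau_2(v_2)=e(v)\qquad\text{and}\qquad b(u)=\tau_2(u_2)<\tau_1(v_1)=e(v),
\]
respectively. For $x\in Z_1$ and $y\in Z_2$, the signed number of bars with endpoints $\tau_1(x)$ and $\tau_2(y)$ is
\[
m_{x,y}:=\sum_{u_1=x,\,v_2=y}\mu(u,v)\,\iota^{12}_{u,v}+\sum_{v_1=x,\,u_2=y}\mu(u,v)\,\iota^{21}_{u,v}.
\]
All these quantities are locally constant on the set of regular clocks.

Write $\tau^{s,t}:=(\tau_1+s,\tau_2+t,\tau_3,\dots,\tau_d)$, which describes a translated slice. Near a regular clock, every bar not counted by some $m_{x,y}$ moves with at most one of $s$ and $t$. So if $g$ is $C^2$, with mixed derivative $g_{12}$, then at regular clocks
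\begin{equation}\label{eq:mixed}
\partial_s\partial_t\,S_g\mu(\tau^{s,t})=\sum\mu(u,v)\,(\iota^{12}_{u,v}+\iota^{21}_{u,v})\,g_{12}\bigl(b(u),e(v)\bigr).
\end{equation}

\paragraph{Transversal slices}
In the rest of this section, $d\geq3$. We isolate individual boxes in~\eqref{eq:mixed} by moving a slice across two faces of codimension two of the grid. The third parameter leaves enough freedom to stay away from all other such faces.

Call a pair $p<q$ \emph{anchored} if $p_1\in Z_1$, $q_2\in Z_2$ and $p_3,q_3\in Z_3$. Its other $2d-4$ coordinates are called \emph{free}. For $0<\gamma\leq\frac12$, an anchored pair is \emph{$\gamma$-transversal} if its clock~\eqref{eq:theta} has the following two properties.
\begin{itemize}
\item[(T1)] For $i\in\{1,2\}$, $x,x'\in Z_i$ and $z,z'\in Z_3$, the numbers $A=\theta_i(x)-\theta_i(x')$ and $B=\theta_3(z)-\theta_3(z')$ satisfy $|A-B|\geq\gamma\max\{|A|,|B|\}$.
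\item[(T2)] If $i\neq j$ and $\{i,j\}$ is neither $\{1,3\}$ nor $\{2,3\}$, then $|\theta_i(x)-\theta_j(y)|\geq\gamma/2$ for all $x\in Z_i$ and $y\in Z_j$.
\end{itemize}

\begin{lemma}\label{lem:trans}
Let $|Z_i|\leq n$ for all $i$. Fix the four anchored coordinates. Draw the free coordinates independently and uniformly from intervals of length $\lambda$, chosen so that always $0<w_i\leq W$ for all $i$. Then $(p,q)$ fails to be $\gamma$-transversal with probability at most $Cn^4\gamma W/\lambda$.
\end{lemma}

\begin{proof}
Suppose that $p_i$ or $q_i$ is free, and that $A$ and $B$ do not depend on this coordinate. The inequality
\[
|A/w_i-B|\geq\gamma\max\{|A/w_i|,|B|\}
\]
can fail only if $AB\neq0$ and $A/(w_iB)$ lies between $1-\gamma$ and $(1-\gamma)^{-1}$. This confines $\log w_i$ to an interval of length $4\gamma$, so it has probability at most $4\gamma W/\lambda$.

Since $q_1$ and $p_2$ are free, (T1) consists of at most $2n^4$ such inequalities. For a pair $\{i,j\}$ as in (T2), one of $q_i,q_j$ is free and one of $p_i,p_j$ is free. We use $\theta_i(x)=(x-p_i)/w_i$ and $\theta_i(x)-1=(x-q_i)/w_i$, and the same formulas for $j$. Two inequalities of the above form then give
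\[
|\theta_i(x)-\theta_j(y)|\geq\gamma\max\{|\theta_i(x)|,|\theta_i(x)-1|\}\geq\gamma/2 .
\]
A union bound completes the proof.
\end{proof}

For an anchored pair, let $\Sigma_i:=\theta_3(Z_3)-\theta_i(Z_i)$ for $i=1,2$. For a box $[u,v)$, put
\[
s_u:=\theta_3(u_3)-\theta_1(u_1)\in\Sigma_1,\qquad t_v:=\theta_3(v_3)-\theta_2(v_2)\in\Sigma_2 .
\]
Call the box \emph{spanning} if $u_i<p_i$ for every free $p_i$ and $q_i<v_i$ for every free $q_i$.

\begin{lemma}\label{lem:corner}
Let $(p,q)$ be $\gamma$-transversal and $0<\rho\leq\gamma/8$. For $|s|,|t|\leq\rho$, the clock $\theta^{s,t}$ is regular if and only if $s\notin\Sigma_1$ and $t\notin\Sigma_2$. On this set of pairs $(s,t)$, every box has the following properties.
\begin{enumerate}
\item[(a)] $\iota^{21}_{u,v}$ depends on at most one of $s$ and $t$.
\item[(b)] $\iota^{12}_{u,v}=\chi_{u,v}\cdot1[s>s_u]\cdot1[t<t_v]$ for a constant $\chi_{u,v}\in\{0,1\}$.
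\item[(c)] If $|\theta_1(u_1)|\leq\rho$ and $|\theta_2(v_2)-1|\leq\rho$, then (b) holds with $\chi_{u,v}=1$ if the box is spanning, and with $\chi_{u,v}=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Each indicator is a conjunction of comparisons between times on different axes. By (T2), only comparisons of axis $3$ with axis $1$ or $2$ can change or become ties when $|s|,|t|\leq\rho$. This gives the regularity criterion. It also gives (b), where $\chi_{u,v}$ records the outcome of all other comparisons at $s=t=0$.

In the situation of (c), we have $\theta_1(u_1)<\theta_2(v_2)$. If $p_i$ is free, then (T2) and $\theta_1(p_1)=0$ give $|\theta_i(u_i)|\geq\gamma/2>\rho$. Hence $\theta_i(u_i)<\theta_1(u_1)$ if and only if $u_i<p_i$. Likewise, if $q_i$ is free, then $\theta_i(v_i)>\theta_2(v_2)$ if and only if $v_i>q_i$.

If $\iota^{21}_{u,v}$ depended on both variables, then $|\theta_2(u_2)-\theta_3(u_3)|\leq\rho$ and $|\theta_1(v_1)-\theta_3(v_3)|\leq\rho$. Apply (T1) with $(x',z')=(q_2,q_3)$ and with $(x',z')=(p_1,p_3)$. We get $|\theta_3(u_3)-1|\leq\frac18$ and $|\theta_3(v_3)|\leq\frac18$, contradicting $u_3<v_3$.
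\end{proof}

\section{Injectivity}\label{sec:inj}

We say that $P_h$ \emph{determines the fibered barcode} if $P_hM=P_hN$ implies $\mu_M=\mu_N$ for all modules $M$ and $N$.

\begin{thm}\label{thm:inj}
Let $h:(0,\infty)\to\R$ be continuous.
\begin{enumerate}
\item[(a)] For $d=2$, the map $P_h$ determines the fibered barcode if and only if $h$ is a polynomial on no open subinterval of $(0,\sqrt2)$.
\item[(b)] For $d\geq3$, the map $P_h$ determines the fibered barcode if and only if $h$ is affine on no open subinterval of $(0,\sqrt d)$.
\end{enumerate}
\end{thm}

The proof occupies the following two paragraphs.

\paragraph{Sufficiency}
We first show that mixed bars can cancel in $P_h$ only at lengths where $h$ is a polynomial.

\begin{lemma}\label{lem:web}
Let $d\geq2$ and $P_h\mu=0$. If $m_{x,y}\neq0$ at a regular unit speed clock $\tau$, then $h$ is a polynomial near $|\tau_2(y)-\tau_1(x)|$.
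\end{lemma}

\begin{proof}
Write $\tau_i(x)=x/a_i+c_i$ and $(a_1,a_2)=\varrho(\cos\vartheta_0,\sin\vartheta_0)$. Replace $\vartheta_0$ by a nearby angle $\vartheta$, and then apply a small translation $(s,t)$. The clock remains regular and of unit speed. The difference $\tau_2(y)-\tau_1(x)$ increases by $t-s+\varphi_{x,y}(\vartheta)$, where
\[
\varphi_{x,y}(\vartheta)=\frac{y}{\varrho\sin\vartheta}-\frac{x}{\varrho\cos\vartheta}+\text{const},\qquad\varphi_{x,y}(\vartheta_0)=0 .
\]
For fixed $\vartheta$, the mixed bars contribute a continuous function of $t-s$ to $P_h\mu$. Since $P_h\mu=0$, this function is the sum of a function of $s$ and a function of $t$, so it is affine. Let $f_{x,y}$ be the second distributional derivative of $r\mapsto m_{x,y}\,h(|\tau_2(y)-\tau_1(x)+r|)$. On a fixed neighborhood of $r=0$, and for all $\vartheta$ near $\vartheta_0$, we have shown
\[
\sum_{x,y}f_{x,y}\bigl(r+\varphi_{x,y}(\vartheta)\bigr)=0 .
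\]
Differentiating $j\geq0$ times at $\vartheta_0$ gives the equations
\begin{equation}\label{eq:ode}
\sum_{x,y}Q_{j;x,y}(\partial_r)f_{x,y}=0,\qquad
Q_{j;x,y}(\lambda):=\partial_\vartheta^j\exp\bigl(\lambda\varphi_{x,y}(\vartheta)\bigr)\big|_{\vartheta=\vartheta_0},
\end{equation}
in which each $Q_{j;x,y}$ is a polynomial.

We claim that for every complex $\lambda\neq0$ the functions $\exp(\lambda\varphi_{x,y})$ are linearly independent. A linear relation continues analytically to $\mathbb C\setminus\frac\pi2\mathbb Z$ and has the form
\[
\sum_yA_y(\vartheta)\exp\Bigl(\frac{\lambda y}{\varrho\sin\vartheta}\Bigr)=0,\qquad
A_y(\vartheta)=\sum_xk_{x,y}\exp\Bigl(\frac{-\lambda x}{\varrho\cos\vartheta}\Bigr).
\]
Each $A_y$ is holomorphic at $0$, and vanishes identically only if all $k_{x,y}$ with this $y$ vanish. If the relation is non-trivial, take the largest $y$ with $A_y\not\equiv0$. Let $\vartheta\to0$ along a curve on which $\lambda/\sin\vartheta$ is real and positive. The relation forces $A_y$ to decay faster than every power of $\vartheta$, which is impossible. This proves the claim.

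By analyticity, the matrix $(Q_{j;x,y}(\lambda))$, with rows $j\geq0$ and columns $(x,y)$, has full column rank for every $\lambda\neq0$. Its maximal minors thus generate an ideal of $\mathbb C[\lambda]$ that contains a power $\lambda^k$. By Cramer's rule and~\eqref{eq:ode}, each maximal minor, evaluated at $\partial_r$, annihilates every $f_{x,y}$. Hence $\partial_r^kf_{x,y}=0$, and the lemma follows.
\end{proof}

Now suppose that $P_h\mu=0$ and $\mu\neq0$, and let $[u^*,v^*)$ be a maximal box for $\mu$.

Let $d=2$. Consider the slice through $(u_1^*,u_2^*+\eps)$ and $(v_1^*-\eps',v_2^*)$, which is regular for generic small $\eps,\eps'>0$. The boxes counted by $m_{u_1^*,v_2^*}$ are those with $u_1=u_1^*$, $v_2=v_2^*$, $u_2\leq u_2^*$ and $v_1\geq v_1^*$. By maximality, $m_{u_1^*,v_2^*}=\mu(u^*,v^*)\neq0$. Lemma~\ref{lem:web} shows that $h$ is a polynomial on a subinterval of $(0,\sqrt2)$.

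Let $d\geq3$. The regular unit speed clocks form a semi-algebraic set, which has finitely many connected components. Take a component and a pair $(x,y)$ with $m_{x,y}\neq0$ on it. The length $|\tau_2(y)-\tau_1(x)|$ maps the component onto an open subinterval of $(0,\sqrt d)$, on which $h$ is a polynomial by Lemma~\ref{lem:web}. Let $\mathcal I$ be the finite family of these intervals.

Consider anchored pairs with $(p_1,p_3,q_2,q_3)=(u_1^*,u_3^*,v_2^*,v_3^*)$, with each free $p_i$ slightly above $u_i^*$ and each free $q_i$ slightly below $v_i^*$. By Lemma~\ref{lem:trans}, almost every such pair is $\gamma$-transversal for some $\gamma>0$. Moreover, for almost every pair, no length $L_{x,y}:=\Lambda|\theta_2(y)-\theta_1(x)|$ is an endpoint of an interval in $\mathcal I$. Indeed, $L_{x,y}\neq0$ by (T2), and the rational function $L_{x,y}^2$ of the free coordinates is not a positive constant, because $\Lambda^2$ is not the square of a rational function. Fix a pair with both properties.

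Take $\rho\leq\gamma/8$ so small that $\Sigma_1$ and $\Sigma_2$ meet $[-\rho,\rho]$ only in $0$. On each open quadrant of $(-\rho,\rho)^2$ the clock $\theta^{s,t}$ is regular and the numbers $m_{x,y}$ are constant. The contribution of the mixed bars to $P_h\mu$ is smooth there, and its derivative $\partial_s\partial_t$ vanishes. Letting $(s,t)\to0$, we obtain for each quadrant
\begin{equation}\label{eq:quadrant}
\sum_{m_{x,y}\neq0}m_{x,y}\,h''(L_{x,y})=0,
\end{equation}
where every $L_{x,y}$ that occurs lies inside an interval of $\mathcal I$.

We take the alternating sum over the four quadrants. By Lemma~\ref{lem:corner}, this annihilates every $\iota^{21}_{u,v}$, and it annihilates $\iota^{12}_{u,v}$ unless $s_u=t_v=0$. By (T1), the latter condition means $(u_1,u_3,v_2,v_3)=(p_1,p_3,q_2,q_3)$. Such a box survives if and only if it is spanning, that is, if it contains $[u^*,v^*)$. Hence the alternating sum of $m_{x,y}$ is $\pm\mu(u^*,v^*)$ for $(x,y)=(p_1,q_2)$, and zero for all other pairs. It follows from~\eqref{eq:quadrant} that $\Lambda=L_{p_1,q_2}$ lies in an interval of $\mathcal I$ and that $h''(\Lambda)=0$. This holds for infinitely many values of $\Lambda$, so $h$ is affine on one of the intervals of $\mathcal I$.

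\paragraph{Necessity}
Suppose that $h$ is affine on an open interval $I\subset(0,\sqrt d)$. Choose small half-open cubes $Q,Q'\subset R$ with $Q<Q'$, such that all distances between points of their closures lie in $I$. Inclusion--exclusion over their corners gives a non-zero $\mu$ with integer coefficients and $\rk_\mu(p,q)=1_Q(p)1_{Q'}(q)$. On a slice missing $Q$ or $Q'$, these ranks vanish and so does $P_h\mu$. On a slice meeting the cubes during $[b,b')$ and $[e,e')$,
\[
P_h\mu=h(e'-b)-h(e-b)-h(e'-b')+h(e-b')=0 .
\]
This completes part (b) of the theorem. Part (a) requires modules that share many moments on all slices simultaneously.

\begin{lemma}\label{lem:twins}
Let $d=2$, $k\geq2$ and $0<\omega\leq\frac18$. There are an integer $m\leq(k/\omega)^C$ and modules $M,N$ of size at most $(k/\omega)^C$, living on $\{0,\frac1m,\dots,1\}^2$, such that $\dm(M,N)\geq\frac1{4m}$ and the following hold on every slice.
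\begin{enumerate}
\item[(a)] Either the two barcodes coincide, or all their bars have length in $[\sqrt2-7\omega,\sqrt2]$.
\item[(b)] $S_g\mu_M=S_g\mu_N$ for every polynomial $g$ of degree less than $k$ in each variable.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector of power sums of orders $0,\dots,k-1$ of a subset of $\{0,\dots,K\}$ takes at most $(K+2)^{k^2}$ values. For some $K\leq Ck^3$, two subsets therefore share this vector. Subtracting their indicators and shifting, we get $\alpha_0,\dots,\alpha_K\in\{-1,0,1\}$ with $\alpha_0\neq0$ and $\sum_i\alpha_if(i)=0$ for all polynomials $f$ of degree less than $k$.

Put $J:=\lceil2K/\omega\rceil$, $A:=[0,\omega]^2$ and $B:=[1-\omega,1]^2$, and let $m\geq2J/\omega$. For $y,z\in(\frac1m\mathbb Z)^2$ with $y\in[0,\frac\omega2]^2$ and $y+Jz\in[1-\frac\omega2,1]^2$, define
\[
\Gamma_{y,z}:=\sum_{i,j=0}^K\alpha_i\alpha_j\,\bigl[\,y+iz,\ y+(J-j)z\,\bigr).
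\]
All these boxes have their lower corner in $A$ and their upper corner in $B$. The number $T$ of pairs $(y,z)$ satisfies $(\omega m/4J)^4\leq T\leq(m+1)^4$. The $\Gamma_{y,z}$ are linearly independent: if $z_1$ is largest among the terms of a linear combination, then the box $[y,y+Jz)$ occurs in no other term.

A \emph{marginal} of a signed barcode is the sum of its coefficients over one of $u_1,u_2,v_1,v_2$, with the other three fixed. There are $4(m+1)^3$ marginals. For a sum of distinct $\Gamma_{y,z}$, each is an integer of absolute value at most $T(K+1)^2\leq m^C$. So the $2^T$ such sums have at most $\exp(Cm^3\log m)$ vectors of marginals. For some $m\leq(k/\omega)^C$, two of these vectors coincide. The difference $\mu$ of the two sums is non-zero, has vanishing marginals, and satisfies $\|\mu\|_1\leq m^C$. Let $M$ and $N$ be the direct sums of its positive and of its negative boxes.

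Since the marginals vanish, $\rk_\mu(p,q)=0$ unless $p\in A$ and $q\in B$. For example, the condition $u_1\leq p_1$ is never satisfied if $p_1<0$ and is always satisfied if $p_1>\omega$. So the two barcodes coincide on every slice missing $A$ or $B$.

Consider a slice through $p\in A$ and $q\in B$. It has $\hat\ell\geq\frac12$, so at unit speed all $b(u)$ lie within $2\omega$ of $\lambda_p$ and all $e(v)$ within $2\omega$ of $\lambda_q$. Thus every box of every $\Gamma_{y,z}$ gives a bar of length at least $\sqrt2-7\omega>0$, which proves (a). The affine function $r\mapsto\tau_1(y_1+rz_1)-\tau_2(y_2+rz_2)$ cannot change sign on both of the disjoint intervals $[0,K]$ and $[J-K,J]$. Hence $b(y+iz)$ is affine in $i$, or $e(y+(J-j)z)$ is affine in $j$. Summing over that index first gives $S_g\Gamma_{y,z}=0$, which proves (b).

Finally, choose centers $p\in A$ and $q\in B$ of grid cells with $\rk_\mu(p,q)\neq0$. Moving $p$ and $q$ by less than $\frac1{2m}$ along their slice changes neither the rank of $M$ nor that of $N$. A bottleneck distance below $\frac1{2m}$ on this slice would therefore bound each of the two ranks by the other, although they differ. As $\hat\ell\geq\frac12$, we get $\dm(M,N)\geq\frac1{4m}$.
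\end{proof}

Suppose now that $h$ is a polynomial of degree less than $k$ near $L\in(0,\sqrt2)$. Apply Lemma~\ref{lem:twins} with small $\omega$, and shrink both modules by the factor $L/\sqrt2$. On every slice, either the barcodes coincide or all lengths lie where $h$ is this polynomial. So $P_hM=P_hN$, and the proof of Theorem~\ref{thm:inj} is complete. \qed

\section{Inverse stability}\label{sec:inv}

With three or more parameters, the double difference of the previous section can be made quantitative. Recall that $P_2$ denotes $P_h$ for $h(r)=r^2$.

\begin{thm}\label{thm:inv}
Let $d\geq3$, and let $M$ and $N$ be modules of size at most $n$. Then
\begin{align}
\sup_\ell|P_2M(\ell)-P_2N(\ell)|&\geq n^{-C}\,\dm(M,N)^4,\label{eq:inv1}\\
\|\Phi_M-\Phi_N\|_{L^2}&\geq n^{-C}\,\dm(M,N)^{8d+7}.\label{eq:inv2}
\end{align}
The exponent $4$ in~\eqref{eq:inv1} cannot be decreased, even if the constant may depend arbitrarily on $n$.
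\end{thm}

The difficulty is that grid values may cluster at many scales, so that an individual box need not be visible at any polynomial resolution. The next lemma overcomes this by taking differences around entire clusters. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:key}
Let $d\geq3$, let $M,N$ have size at most $n$, and put $\mu:=\mu_M-\mu_N$. Suppose that $\delta:=\dm(M,N)>0$, and let $0<\omega\leq1$. There are $p<q$ in $R$, with $w_i\geq n^{-C}\delta$ for all $i$, that have the following property. If $g:\R^2\to\R$ is $C^2$ and $g_{12}$ is Lipschitz for the maximum norm with constant $|g_{12}(0,1)|/\omega$, then
\[
|S_g\mu(\theta^{s,t})|\geq n^{-C}\omega^2(\delta/\Lambda)^4\,|g_{12}(0,1)|\qquad\text{for some }|s|,|t|\leq\omega .
\]
\end{lemma}

To apply the lemma to the kernel, we evaluate $\Psi_\mu$ slightly inside the segment from $p$ to $q$. For a constant $0<\eps_0<\frac14$, put $p^\circ:=p+\eps_0(q-p)$ and $q^\circ:=q-\eps_0(q-p)$. Then $\Psi_\mu(p^\circ,q^\circ)=S_{g^\Lambda}\mu(\theta)$, where
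\[
g^\Lambda(b,e):=G(\Lambda(b-\eps_0))\,G(\Lambda(e-1+\eps_0))-G(\Lambda(e-\eps_0))\,G(\Lambda(b-1+\eps_0)).
\]
The ratio $|G'(r)|/r$ lies between two positive constants on $(0,\sqrt d]$. We can therefore fix $\eps_0$, depending only on $d$ and $\sigma$, such that
\begin{equation}\label{eq:twist}
g^\Lambda_{12}(0,1)=\Lambda^2\bigl(G'((1-\eps_0)\Lambda)^2-G'(\eps_0\Lambda)^2\bigr)\geq c\Lambda^4\qquad(0<\Lambda\leq\sqrt d).
\end{equation}
We also need to pass from one value of $\Psi_\mu$ to the norm of $\Phi_\mu$.

\begin{lemma}\label{lem:L2}
Let $d\geq2$ and $0<\beta,\xi\leq1$. Suppose that $p,q\in[\beta,1-\beta]^d$ satisfy $w_i\geq\beta$ for all $i$, and that $|\Psi_\mu(p,q)|\geq\xi\|\mu\|_1$. Then $\|\Phi_\mu\|_{L^2}\geq c\,\beta^{2d+1}\xi^{d+1}\|\mu\|_1$.
\end{lemma}

\begin{proof}
On the ball of radius $\beta/4$ about $(p,q)$ we have $\hat\ell\geq c\beta$. Use the unit speed clock with $\lambda_p=0$ and $\lambda_q=\Lambda$. On this ball, $\Lambda$ and the times $\Lambda(x-p_i)/w_i$, for $x\in[0,1]$, are $C\beta^{-2}$-Lipschitz functions of $(p,q)$. The function~\eqref{eq:gauss} vanishes for $b=e$, so its extension by zero to $b\geq e$ is Lipschitz in $(b,e,\lambda_p,\lambda_q)$. Hence $\Psi_\mu$ is $C\beta^{-2}\|\mu\|_1$-Lipschitz on the ball. It follows that $|\Phi_\mu|\geq c\beta\xi\|\mu\|_1$ on a ball of radius $c\beta^2\xi$ in $\R^{2d}$.
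\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We use the notation of Lemma~\ref{lem:key} and may assume $\delta>0$. For~\eqref{eq:inv1}, take $\omega=1$ and $g(b,e)=\Lambda^2(e-b)^2$. Then $g_{12}=-2\Lambda^2$, and $S_g\mu(\theta^{s,t})$ is a value of $P_2\mu$. The lemma gives the lower bound $n^{-C}\delta^4/\Lambda^2$, and $\Lambda^2\leq d$.

For~\eqref{eq:inv2}, take $g=g^\Lambda$. Its third derivatives are bounded by $C\Lambda^3$. By~\eqref{eq:twist}, the hypothesis on $g$ holds whenever $\omega\leq c\Lambda$. The bound $\Lambda\geq n^{-C}\delta$ does not depend on $\omega$, so we may choose $\omega=n^{-C}\delta$ with a larger $C$, and we may also require $\omega\leq\eps_0/2$. We obtain $|\Psi_\mu(p',q')|\geq n^{-C}\delta^6$, where $p'$ and $q'$ are the translates of $p^\circ$ and $q^\circ$ by $-(sw_1,tw_2,0,\dots,0)$. Their $i$-th coordinates lie in $[p_i+\frac12\eps_0w_i,\,q_i-\frac12\eps_0w_i]$ and differ by at least $w_i/2$. Since $1\leq\|\mu\|_1\leq n^C$, Lemma~\ref{lem:L2} applies with $\beta=n^{-C}\delta$ and $\xi=n^{-C}\delta^6$. It gives the exponent $(2d+1)+6(d+1)=8d+7$.

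For optimality, let $1/\eps$ be a large integer, $\mathbf 1:=(1,\dots,1)$ and $Q:=[0,\eps)^d$. Put
\[
f:=1_Q-1_{Q+\eps\mathbf 1},\qquad \tilde f(q):=f\bigl(q-(1-2\eps)\mathbf 1\bigr).
\]
Inclusion--exclusion gives $\mu=\mu_M-\mu_N$ with $\rk_\mu(p,q)=f(p)\tilde f(q)$, where the sizes of $M$ and $N$ are bounded in terms of $d$. On the main diagonal, the two barcodes differ and have endpoints in $\sqrt d\,\eps\mathbb Z$. Hence $\dm(M,N)\geq\eps/2$.

The squared length of a bar is twice the measure of the set of pairs $\lambda<\lambda'$ in it. So $P_2\mu(\ell)=2\int_\ell f\cdot\int_\ell\tilde f$. If $\ell$ meets both supports, its unit direction $a$ satisfies $\sqrt d\,a-\mathbf 1=O(\eps)$. Then $\ell-\eps\mathbf 1=\ell+\eps(\sqrt d\,a-\mathbf 1)$ is a translate of $\ell$ by $O(\eps^2)$. As $\hat\ell\geq c$, the lengths of the intersections of these two lines with $Q$ differ by $O(\eps^2)$. Thus $\int_\ell f=O(\eps^2)$, the same holds for $\tilde f$, and $\sup_\ell|P_2\mu(\ell)|=O(\eps^4)$.
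\end{proof}

\section{Conditioning for two parameters}\label{sec:cond}

In this section $d=2$. A slice through two grid points now has no free coordinates, so it cannot be moved away from a third one. Lemma~\ref{lem:twins} exploits this, and it rules out an analogue of Theorem~\ref{thm:inv}.

\begin{thm}\label{thm:bad}
For every $k\geq2$ there are modules $M,N$ of size at most $k^C$, living on a grid $\{0,\frac1m,\dots,1\}^2$ with $m\leq k^C$, such that
\[
\dm(M,N)\geq k^{-C}\qquad\text{and}\qquad\|\Phi_M-\Phi_N\|_{L^2}\leq C\exp(-k).
\]
Moreover, there are no exponent $a>0$ and function $K(n)$ such that $\dm(M,N)^a\leq K(n)\|\Phi_M-\Phi_N\|_{L^2}$ for all $n$ and all modules of size at most $n$.
\end{thm}

\begin{proof}
Take the modules of Lemma~\ref{lem:twins} with $\omega=\frac18$, and put $\mu:=\mu_M-\mu_N$. For $p,q\in R$, all arguments of $G$ that occur in $\Psi_\mu(p,q)$ lie in $[-2,2]$. Since $G$ is entire, it differs there by at most $C\exp(-2k)$ from its Taylor polynomial of degree $k-1$. By Lemma~\ref{lem:twins}(b), the sum vanishes when $G$ is replaced by this polynomial. So $|\Phi_\mu|\leq C\|\mu\|_1\exp(-2k)\leq C\exp(-k)$.

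Now fix $k$ and shrink both modules by a factor $\eps$. This multiplies the matching distance by $\eps$ and preserves both the size and property (b). On each slice, all endpoints now lie in an interval of length $\sqrt2\eps$. Taylor expansion at a point of that interval gives $\|\Phi_M-\Phi_N\|_{L^2}=O(\eps^k)$ as $\eps\to0$. This excludes every exponent $a<k$.
\end{proof}

These examples disappear when no three grid points are close to a common slice. For $0<\gamma\leq\frac12$, call a grid $Z$ \emph{$\gamma$-generic} if distinct elements of each $Z_i$ differ by at least $\gamma$, and every slice through two points of $Z$ has distance at least $\gamma$ from all other points of $Z$.

\begin{thm}\label{thm:generic}
If $Z$ is $\gamma$-generic, then $\|\Phi_\mu\|_{L^2}\geq\gamma^C\|\mu\|_1$ for every signed barcode $\mu$ on $Z$ with real coefficients. For $m\geq2$ and $\eps=1/(2m^3)$, the grid with
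\[
Z_1=\Bigl\{\frac im:0\leq i\leq m\Bigr\},\qquad Z_2=\Bigl\{\frac{j+\eps j^2}{m+\eps m^2}:0\leq j\leq m\Bigr\}
\]
is $\frac1{6m^5}$-generic, and its $j$-th row is within $m^{-2}$ of height $j/m$.
\end{thm}

\begin{proof}
Normalize $\|\mu\|_1=1$. Since $|Z_i|\leq2/\gamma$, some box $[u,v)$ has $|\mu(u,v)|\geq c\gamma^4$. For $|s|,|t|\leq c\gamma^2$, put $p:=u-(s,0)$, $q:=v-(t,0)$ and
\[
F(s,t):=\Psi_\mu(p^\circ,q^\circ)=S_{g^\Lambda}\mu(\theta),
\]
where $\theta$ and $\Lambda$ depend on $(s,t)$. At heights in $[0,1]$, the slice moves by less than $\gamma$. So every grid point other than $u$ and $v$ stays on its side of the slice. The side of $u$ is given by the sign of $s$, and that of $v$ by the sign of $t$.

The contribution of a box $[u',v')$ is either $0$ or $\mu(u',v')\,g^\Lambda(\theta_i(u_i'),\theta_j(v_j'))$ for some $i,j$. Which formula applies depends only on the sides of its four corners. Hence on each closed quadrant, $F$ agrees with a smooth function whose third derivatives are at most $\gamma^{-C}$. In the alternating sum of these four functions, a box cancels unless both $u$ and $v$ are among its corners. Only $[u,v)$ remains. With $w:=v_1-u_1$, its four formulas evaluate $g^\Lambda$ at
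\[
b\in\Bigl\{0,\frac s{w+s-t}\Bigr\},\qquad e\in\Bigl\{1,1+\frac t{w+s-t}\Bigr\}.
\]
The derivative $\partial_s\partial_t$ of the alternating sum at the origin is therefore $\pm\mu(u,v)\,g^\Lambda_{12}(0,1)/w^2$. By~\eqref{eq:twist}, it has absolute value at least $c\gamma^8$.

So in one quadrant, $|\partial_s\partial_tF|\geq c\gamma^8$ at the origin, and hence, with a smaller $c$, throughout a square of side $\gamma^C$. Integrating over this square shows that $|F|\geq\gamma^C$ at one of its corners. Lemma~\ref{lem:L2} with $\beta=c\gamma$ proves the first statement.

For the second, take three distinct points of the grid, two of which lie on a slice. Twice the area of their triangle is $|D_1+\eps D_2|/(m(m+\eps m^2))$, where $D_1$ and $D_2$ are the integer determinants with rows $(1,i,j)$ and $(1,i,j^2)$. We have $|D_2|\leq m^3$. If $D_1=0$, then the three values of $j$ are distinct and $i$ is a non-constant affine function of $j$. In that case $D_2$ is a non-zero multiple of a Vandermonde determinant, so $D_2\neq0$. In either case $|D_1+\eps D_2|\geq\eps$, and every height of the triangle is at least $\eps/(2\sqrt2m^2)\geq1/(6m^5)$. Finally, consecutive grid values differ by at least $1/(2m)$, and row $j$ has moved by at most $\eps j(m-j)/m\leq m^{-2}$.
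\end{proof}

In terms of kernel methods, consider the Gram matrix of the indicator modules of all boxes of a grid. On the regular $m\times m$ grid, its least eigenvalue is at most $\exp(-m^c)$ for infinitely many $m$. On the perturbed grid it is at least $m^{-C}$. There, every rank of $M$ is a linear functional of $\Phi_M$ of norm at most $m^C$.

\section{Conclusions and future developments}

A sliced feature map can be much more faithful than the one-parameter feature map it is built on. A single sum over the bars of each slice determines the fibered barcode, under an exact condition on the summand. With three or more parameters, both squared total persistence and the kernel of~\cite{CFKLW} control the matching distance with polynomial loss. With two parameters, the conditioning of the kernel depends on the arithmetic of the grid.

Several quantitative questions remain open. We have not optimized the exponent $8d+7$ or the powers of $n$ and $m$, and in their present form the bounds are too weak to guide numerical choices. For two parameters, we have shown that no H\"older exponent works for all sizes, but we have not determined how the best exponent depends on the size. It would also be interesting to extend Theorem~\ref{thm:inj} to summands $g(b,e)$ that depend on the position of a bar as well as its length.

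\begin{thebibliography}{99}\small

\bibitem{ACC} A.~Adcock, E.~Carlsson, and G.~Carlsson. The ring of algebraic functions on persistence bar codes. \emph{Homology Homotopy Appl.}, 18, 2016.

\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.

\bibitem{BOO} M.~B. Botnan, S.~Oppermann, and S.~Oudot. Signed barcodes for multi-parameter persistence via rank decompositions and rank-exact resolutions. arXiv:2107.06800.

\bibitem{CZ} G.~Carlsson and A.~Zomorodian. The theory of multidimensional persistence. \emph{Discrete Comput. Geom.}, 42, 2009.

\bibitem{CCO} M.~Carri\`ere, M.~Cuturi, and S.~Oudot. Sliced Wasserstein kernel for persistence diagrams. In \emph{Proc. ICML}, 2017.

\bibitem{Cerri} A.~Cerri, B.~Di~Fabio, M.~Ferri, P.~Frosini, and C.~Landi. Betti numbers in multidimensional persistent homology are stable functions. \emph{Math. Methods Appl. Sci.}, 36, 2013.

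\bibitem{CSGO} F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

\bibitem{CEHM} D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer, and Y.~Mileyko. Lipschitz functions have $L_p$-stable persistence. \emph{Found. Comput. Math.}, 10, 2010.

\bibitem{CFKLW} R.~Corbet, U.~Fugacci, M.~Kerber, C.~Landi, and B.~Wang. A kernel for multi-parameter persistent homology. arXiv:1809.10231.

\bibitem{HK} G.~T. Herman and A.~Kuba, editors. \emph{Discrete Tomography: Foundations, Algorithms, and Applications}. Birkh\"auser, 1999.

\bibitem{LW} M.~Lesnick and M.~Wright. Fast queries of fibered barcodes. arXiv:2511.05837.

\bibitem{LSCBO} D.~Loiseaux, L.~Scoccola, M.~Carri\`ere, M.~B. Botnan, and S.~Oudot. Stable vectorization of multiparameter persistent homology using signed barcodes as measures. arXiv:2306.03801.

\bibitem{MMVB} S.~Majhi, A.~Mitra, \v{Z}.~Virk, and P.~Bagchi. COMPLEX: a closed-form certified embedding of multiparameter persistence modules. arXiv:2609.22012.

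\bibitem{MPP} D.~Mar\'in, J.~V. Pereira, and L.~Pirio. On planar webs with infinitesimal automorphisms. In \emph{Inspired by S.~S.~Chern}. World Scientific, 2006.

\bibitem{OS} S.~Oudot and E.~Solomon. Inverse problems in topological persistence. arXiv:1810.10813.

\bibitem{RHBK} J.~Reininghaus, S.~Huber, U.~Bauer, and R.~Kwitt. A stable multi-scale kernel for topological machine learning. In \emph{Proc. CVPR}, 2015.

\bibitem{Vipond} O.~Vipond. Multiparameter persistence landscapes. \emph{J. Mach. Learn. Res.}, 21, 2020.

\end{thebibliography}

\appendix

\section{Details on the Proof of Theorem~\ref{thm:inv}}\label{app}

\paragraph{Overview}
We prove Lemma~\ref{lem:key}. First we find a difference of ranks that is surrounded by large gaps of the grid. We then attribute it to four small clusters of grid values, and pass a transversal slice through them. A signed sum of values of the mixed derivative~\eqref{eq:mixed} isolates the contribution of these clusters, which is a non-zero integer.

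Let $Z$ be a grid on which both modules live. After replacing $n$ by a power of $n$, we may assume that $|Z_i|\leq n$ and $\|\mu\|_1\leq n$. An \emph{$r$-cluster} of $Z_i$ is a maximal run of consecutive elements whose successive differences are less than $r$. It has diameter at most $nr$, and distance at least $r$ from the rest of $Z_i$. We put $\eta:=\delta/(4n)$.

\paragraph{A robust difference of ranks}
If a real number $x$ lies in the convex hull of an $\eta$-cluster of $Z_i$, let $\pi_i(x)$ be the largest element of that cluster. Otherwise let $\pi_i(x):=x$. The product map $\pi:\R^d\to\R^d$ is monotone, and $p\leq\pi(p)\leq p+n\eta\mathbf 1$. So the restrictions of $M$ and $M\circ\pi$ to a slice $\ell$ are $(n\eta/\hat\ell)$-interleaved. By the algebraic stability theorem~\cite{CSGO}, their barcodes have bottleneck distance at most $n\eta/\hat\ell$. The same holds for $N$. Since $2n\eta<\delta$, the ranks of $M\circ\pi$ and $N\circ\pi$ cannot all agree.

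Thus $\rk_\mu(\bar p,\bar q)\neq0$ for some $\bar p\leq\bar q$ in the image of $\pi$. Each $\bar p_i$ and each $\bar q_i$ lies in a half-open interval of length at least $\eta$ between consecutive elements of $Z_i$. Let $x_i$ be the left end of the interval containing $\bar p_i$, and $y_i$ the right end of the interval containing $\bar q_i$. Then $y_i-x_i\geq\eta$, the intervals $(x_i,x_i+\eta)$ and $(y_i-\eta,y_i)$ miss $Z_i$, and
\begin{equation}\label{eq:robust}
\sum_{u\leq x,\ v\geq y}\mu(u,v)\neq0 .
\end{equation}

\paragraph{Choosing the slice}
For $X\subseteq Z_1\times Z_3\times Z_2\times Z_3$, let $\nu(X)$ be the sum of $\mu(u,v)$ over the boxes with
\begin{equation}\label{eq:nu}
(u_1,u_3,v_2,v_3)\in X,\qquad u_i\leq x_i\ \ (i\neq1,3),\qquad v_i\geq y_i\ \ (i\neq2,3).
\end{equation}
The sets $Z_i\cap(-\infty,x_i]$ and $Z_i\cap[y_i,\infty)$ are unions of $\eta$-clusters. By~\eqref{eq:robust}, there is a product $X=U_1\times U_3\times V_2\times V_3$ of $\eta$-clusters with $\max U_i\leq x_i$, $\min V_i\geq y_i$ and $\nu(X)\neq0$.

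Call an anchored pair \emph{admissible} if $(p_1,p_3,q_2,q_3)\in X$, every free $p_i$ lies in $(x_i,x_i+\eta/3)$, and every free $q_i$ lies in $(y_i-\eta/3,y_i)$. For an admissible pair, $p,q\in R$, and the last two conditions in~\eqref{eq:nu} say exactly that the box is spanning. Let $\bar w_i$ be the infimum of $w_i$ over all admissible pairs, and put $\kappa:=\eta/(3\max_i\bar w_i)$. Every admissible pair satisfies
\begin{equation}\label{eq:widths}
\frac\eta3\leq\bar w_i\leq w_i\leq\bar w_i+2n\eta\leq7n\bar w_i,\qquad \frac\eta{3\Lambda}\leq\kappa\leq1 .
\end{equation}

For a sufficiently large constant $E$, depending only on $d$, set
\[
\gamma:=\kappa n^{-E},\qquad\zeta:=\omega\gamma n^{-E},\qquad\rho:=4n\zeta,\qquad r:=\frac{\gamma\zeta}{28n}.
\]
Then $\gamma\leq\frac12$, $\rho\leq\gamma/8$ and $r\leq\rho\leq\omega/(16n^5)$.

Since $\zeta\bar w_i\leq\eta$, the $(\zeta\bar w_i)$-clusters of $Z_i$ refine its $\eta$-clusters. So some product $X'=U_1'\times U_3'\times V_2'\times V_3'\subseteq X$ of these finer clusters has $\nu(X')\neq0$. Fix the anchored coordinates in $X'$. We apply Lemma~\ref{lem:trans} with $\lambda=\eta/3$ and $W=7n\max_i\bar w_i$. The probability of failure is at most $Cn^5\gamma/\kappa<1$, so there is a $\gamma$-transversal admissible pair with these anchored coordinates. This is the pair $(p,q)$ of Lemma~\ref{lem:key}. It satisfies $w_i\geq\eta/3$ and does not depend on $g$.

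\paragraph{Isolating the clusters}
By~\eqref{eq:widths}, the image under $\theta_i$ of a fine cluster of $Z_i$ has diameter at most $n\zeta$, and distance at least $\zeta/(7n)$ from the rest of $\theta_i(Z_i)$. In particular, $\theta_1(U_1')$ and $\theta_3(U_3')$ lie within $n\zeta$ of $0$, while $\theta_2(V_2')$ and $\theta_3(V_3')$ lie within $n\zeta$ of $1$. Hence the sets
\[
\Sigma_1':=\theta_3(U_3')-\theta_1(U_1'),\qquad\Sigma_2':=\theta_3(V_3')-\theta_2(V_2')
\]
lie in $[-2n\zeta,2n\zeta]$. By (T1), an element of $\Sigma_1$ arising from a pair outside $U_1'\times U_3'$ has distance at least $\gamma\zeta/(7n)=4r$ from $\Sigma_1'$. The analogous statement holds for $\Sigma_2$.

Let $W_i$ be the closed $2r$-neighborhood of $\Sigma_i'$. It is a union of at most $n^2$ disjoint intervals, whose endpoints have distance at least $2r$ from all of $\Sigma_i$. Moreover,
\[
s_u\in W_1\ \text{ and }\ t_v\in W_2\qquad\Longleftrightarrow\qquad(u_1,u_3,v_2,v_3)\in X'.
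\]
Give the sign $+$ to the right endpoints of the intervals of $W_1$ and to the left endpoints of the intervals of $W_2$, and the sign $-$ to the other endpoints. For a function $f(s,t)$, let $\mathcal Df$ be the sum of its values at the at most $4n^4$ pairs of endpoints, each multiplied by the product of the two signs. By construction,
\[
\mathcal D\bigl(1[s>s_u]\cdot1[t<t_v]\bigr)=1[s_u\in W_1]\cdot1[t_v\in W_2],
\]
and $\mathcal D$ annihilates all functions of one variable. Lemma~\ref{lem:corner} now gives
\begin{equation}\label{eq:D}
\mathcal D\iota^{21}_{u,v}=0,\qquad
\mathcal D\iota^{12}_{u,v}=\begin{cases}1&\text{if $[u,v)$ is counted in $\nu(X')$,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{The lower bound}
If $g_{12}(0,1)=0$ there is nothing to prove, so we rescale $g$ to have $g_{12}(0,1)=1$. Then $g_{12}$ is $(1/\omega)$-Lipschitz. Put $F(s,t):=S_g\mu(\theta^{s,t})$. By~\eqref{eq:mixed}, at regular clocks with $|s|,|t|\leq\rho$, the derivative $\partial_s\partial_tF$ differs by at most $n\rho/\omega$ from
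\[
\sum\mu(u,v)\Bigl(\iota^{12}_{u,v}\,g_{12}\bigl(\theta_1(u_1),\theta_2(v_2)\bigr)+\iota^{21}_{u,v}\,g_{12}\bigl(\theta_2(u_2),\theta_1(v_1)\bigr)\Bigr).
\]
In this expression only the indicators depend on $(s,t)$. We apply $\mathcal D$ and use~\eqref{eq:D}. For the surviving boxes, the argument of $g_{12}$ is within $\rho$ of $(0,1)$. Therefore
\[
\bigl|\mathcal D(\partial_s\partial_tF)-\nu(X')\bigr|\leq(4n^4+1)\,n\rho/\omega\leq\tfrac12 .
\]
Since $\nu(X')$ is a non-zero integer, $|\partial_s\partial_tF(s_0,t_0)|\geq1/(8n^4)$ at some pair $(s_0,t_0)$ of endpoints.

The square $[s_0,s_0+r]\times[t_0,t_0+r]$ lies in $[-\rho,\rho]^2$, and all its clocks are regular. On this square, $\partial_s\partial_tF$ varies by at most $nr/\omega\leq1/(16n^4)$. Its integral over the square thus has absolute value at least $r^2/(16n^4)$. This integral is the alternating sum of $F$ over the four corners, so $|F|\geq r^2/(64n^4)$ at one of them. Finally, \eqref{eq:widths} gives
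\[
r=\frac{\omega\kappa^2}{28\,n^{3E+1}}\geq n^{-C}\omega\,(\delta/\Lambda)^2 .
\]
This proves Lemma~\ref{lem:key}. \qed

\end{document}
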